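# The Fastest Rate of Robust Stabilization: An Exact Formula for Linear Systems and for Equilibria of Additively Controlled Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust control Lyapunov-value function (R-CLVF) is computed for an exponential rate chosen by the user, who usually does not know which rates are possible. This article determines the fastest rate $\alpha$ at which the distance to the smallest robust control invariant set (SRCIS) can be made to decay, with bounded overshoot, under bounded control and worst-case disturbance. The results hold in every dimension for two classes of systems. The first consists of linear systems, with any norm and point of interest. The second consists of $C^1$ nonlinear systems with additive control whose SRCIS is the point of interest itself. We prove an exact formula for $\alpha$, with a dual formula that has no gap. For a linear system whose SRCIS has nonempty interior, either $\alpha$ is at most an explicit constant or the SRCIS is reached in finite time. For a constant state matrix and under geometric conditions on the SRCIS, the formula becomes an eigenvalue test that extends the Hautus test to disturbed systems. Finally, no algorithm can distinguish $\alpha=0$ from $\alpha=\infty$, even for fully actuated linear systems with box bounds and one scalar disturbance.

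## I. INTRODUCTION

Two basic questions about a disturbed system are how close it can be held to an operating point and how fast it can be brought there. Gong and Herbert [1] address both with Hamilton-Jacobi reachability analysis. One value function gives the SRCIS of a point of interest (POI). A second, the R-CLVF, amplifies the deviation from this set by $e^{\gamma t}$ and is designed to find the region of exponential stabilizability (ROES) at rate $\gamma$. It has been used to return a tracking system to its error bound [2].

The rate is an input of this construction. The authors of [1] ask whether a feasible $\gamma$ is the fastest one, and they suggest a line search. They also observe that finite-time arrival makes every rate feasible. They do not determine the fastest rate or address the converse of this observation.

For undisturbed linear systems at an equilibrium, the answer is classical. With the input in the interior of its range, the fastest rate is set by the slowest uncontrollable mode [3]. Brammer's controllability test [4] and the stability theory of convex processes [5] treat inputs on the boundary. With disturbances, Zubov's method describes the domain of robust controllability once local controllability is assumed [6]. One can also cancel the disturbance and apply Brammer's test to the remaining control set [7], but Section V-C shows that this does not give the fastest rate. The difficulty is that the SRCIS can have corners, and the control may already be saturated in keeping it invariant.

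This work determines the fastest rate $\alpha$ for linear systems, including parametric disturbances, and at robustly invariant points of additively controlled $C^1$ systems. The main contributions are:

1. For both classes, $\gamma<\alpha$ holds exactly when one convex set satisfies one inequality. Otherwise, a measure on the adjoint vectors certifies that $\alpha\le\gamma$. The ROES is the same for all positive rates below $\alpha$.
2. Under a condition that holds whenever the SRCIS has nonempty interior, any rate above an explicit constant implies finite-time capture.
3. For a constant state matrix, we give a Hautus test for $\alpha$. It applies when the SRCIS is rounded, or is a point whose set of critical directions is convex or pointed.
4. For linear systems with 55 states and a scalar disturbance, it is undecidable whether the R-CLVF is finite near the POI for every positive rate or for none.

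Several tools come from earlier work. Lemma 2 is the extremal aiming rule of Krasovskii and Subbotin [8]. Convex contractive sets are standard [9], and contractivity relative to an invariant set is used as a sufficient condition for exponential stabilizability in discrete time in [10]. Our formula has the form of the Collatz-Wielandt formula. The undecidability proof adapts an idea of Protasov [11], who proved that the existence of a common invariant cone of several matrices is undecidable. Hardness results for point-to-point reachability in linear systems appear in [12]. No theorem of [1] is used in our proofs.

Section II gives the setting and two lemmas. Section III proves the formula, the finite-time result, and the Hautus test. Section IV proves undecidability, and Section V solves three examples.

## II. BACKGROUND

### A. Problem Formulation

Consider the system
$$\dot x=F(x,d)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D. \tag{1}$$
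The sets $\mathcal U$ and $\mathcal D$ are nonempty, compact and convex. The map $F$ is continuous, and Lipschitz in $x$ with constant $L$. Signals are measurable on $[0,\infty)$, and $\xi(t)$ denotes the trajectory. As in [1], the disturbance uses a non-anticipative strategy $\lambda$ that maps control signals to disturbance signals. The Hamiltonian is
$$H(x,p)=\max_{d\in\mathcal D}p\cdot F(x,d)+\min_{u\in\mathcal U}p\cdot Bu. \tag{2}$$

We write $\mathbb B$ and $\mathbb S$ for the Euclidean unit ball and sphere, and $\operatorname{dst}(x;C)$ for the unsigned Euclidean distance. For a nonempty compact set $C$, the support function is $\sigma_C(p)=\max_{y\in C}p\cdot y$. The face $C(p)$ is the set of maximizers.

### B. Value Functions and the SRCIS

For $\gamma\ge0$ and a Lipschitz loss $\ell$ with compact sublevel sets, define
$$V_\gamma(x,T)=\sup_\lambda\inf_{u(\cdot)}\max_{t\in[0,T]}e^{\gamma t}\ell(\xi(t)),\qquad V_\gamma^\infty(x)=\lim_{T\to\infty}V_\gamma(x,T). \tag{3}$$
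The finite-horizon value is continuous in $x$ and nondecreasing in $T$. Hence $V_\gamma^\infty$ is lower semicontinuous. Since $V_\gamma^\infty\ge\ell$, its sublevel sets are compact.

Fix a POI $\bar x$ and a norm, and let $h(x)=\|x-\bar x\|$. For $\gamma=0$ and $\ell=h$, let $V_m$ be the minimum of $V_0^\infty$, which we assume is finite. The **SRCIS** $S$ is the set of minimizers. The **R-CLVF** is $V_\gamma^\infty$ with $\gamma>0$ and $\ell=h-V_m$. We write $W_\gamma$ for $V_\gamma^\infty$ with $\ell=\operatorname{dst}(\cdot\,;S)$.

**Definition 1.** The ROES at rate $\gamma$ is $\{W_\gamma<\infty\}$. The **fastest rate** $\alpha\in[0,\infty]$ is the supremum of all $\gamma>0$ such that $W_\gamma\le C\operatorname{dst}(\cdot\,;S)$ near $S$ for some constant $C$. If there is no such $\gamma$, then $\alpha=0$.

**Remark 1.** Since $h\le V_m$ on $S$, the R-CLVF is at most a constant times $W_\gamma$. If $S$ is the whole ball $\{h\le V_m\}$, and in particular if $S=\{\bar x\}$, the two functions are finite at the same states. In general, only $W_\gamma$ measures the rate of approach. For example, take $\dot x_1=-3x_1+3d$, $\dot x_2=-x_2$, $|d|\le1$, and $h=\|x\|_2$. Then $S=[-1,1]\times\{0\}$ and $\alpha=1$. However, $h-1\le Ce^{-2t}$ along trajectories, so the R-CLVF is finite at $\gamma=2$.

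Throughout the paper, **at least one** of the following is assumed.

- **(A1)** $F(x,d)=A(d)x+e(d)$. The norm and the POI are arbitrary.
- **(A2)** $D_xF$ exists and is continuous in $(x,d)$, the POI is the origin, and $S=\{0\}$.

Under (A1), let $\bar H=H$. Under (A2), let $\bar H$ be (2) with $F$ replaced by $F(0,d)+D_xF(0,d)x$. In both cases $\bar H$ is convex in $x$, and
$$|H(x,p)-\bar H(x,p)|\le\omega(\operatorname{dst}(x;S)),\qquad p\in\mathbb S, \tag{4}$$
where $\omega$ is nondecreasing and $\omega(r)=o(r)$ as $r\to0$. Under (A1), $\omega=0$.

### C. Moving Sets

The next two lemmas pass between value functions and moving sets. In both, $\sigma_t$ is the support function of $C_t$.

**Lemma 1.** Let $\gamma,\theta\ge0$ and $C_t=\{V_\gamma^\infty\le\theta e^{-\gamma t}\}$, and assume $C_0\ne\emptyset$. Then every $C_t$ with $t\ge0$ is nonempty. For each $p$, the map $t\mapsto\sigma_t(p)$ is Lipschitz, and for almost every $t$,
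$$H(y,p)\le\partial_t\sigma_t(p)\qquad\text{for all }y\in C_t(p). \tag{5}$$

*Proof:* See Appendix A. ∎

**Lemma 2.** Let $C_t$, $t\in[0,T]$, be nonempty compact convex sets such that $\partial_t\sigma_t(p)$ exists and is continuous in $(t,p)$. Assume (5) for all $t$ and $p$. Then, for each initial state $x$ and each $\varepsilon>0$, a sample-and-hold feedback guarantees
$$\operatorname{dst}(\xi(t);C_t)\le e^{Lt}\operatorname{dst}(x;C_0)+\varepsilon,\qquad t\in[0,T],$$
against every disturbance strategy.

*Proof:* See Appendix B. ∎

**Proposition 1.** The SRCIS is convex, and $H(y,p)\le0$ for all $p$ and all $y\in S(p)$.

*Proof:* Lemma 1 with $\gamma=0$, $\ell=h$ and $\theta=V_m$ gives the inequality. Convexity needs proof only under (A1). Each face of $\operatorname{conv}S$ is the convex hull of the corresponding face of $S$. Since $H$ is convex in $x$, the inequality also holds for $\operatorname{conv}S$. Moreover, $h\le V_m$ on $\operatorname{conv}S$. Lemma 2 with $C_t=\operatorname{conv}S$ gives $V_0^\infty\le V_m$ on this set. Hence $\operatorname{conv}S\subseteq S$. ∎

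Lemma 2 now shows that $W_\gamma=0$ on $S$. For $\bar x=0$, it also shows that $S=\{0\}$ whenever $H(0,p)\le0$ for all $p$.

## III. THE FASTEST RATE

In this section, we replace the infinite-horizon game with an inequality for one convex set. Section III-A proves the formula for $\alpha$ and its dual. Section III-B shows that a sufficiently fast rate forces finite-time capture. Section III-C evaluates the formula in terms of eigenvalues.

### A. An Exact Formula

For a nonempty compact convex set $P$, define
$$\mathcal H_P(p)=\max_{y\in P(p)}\bar H(y,p),\qquad G_{P,\gamma}=\mathcal H_P+\gamma(\sigma_P-\sigma_S). \tag{6}$$
For unit $p$, the number $\mathcal H_P(p)$ is the largest outward speed on the face $P(p)$ under the best control and the worst disturbance. Both functions in (6) are positively homogeneous and upper semicontinuous. Proposition 1 gives $\mathcal H_S\le0$.

**Definition 2.** A **$\gamma$-certificate** is a compact convex set $P\supseteq S$ with $G_{P,\gamma}<0$ on $\mathbb S$. A **$\gamma$-barrier** is a probability measure $\mu$ on $\mathbb S$ such that $\int G_{P,\gamma}\,d\mu\ge0$ for every compact convex $P\supseteq S$.

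The face of a Minkowski combination is the same combination of the faces. Since $\bar H$ is convex in $x$, both $\mathcal H_P$ and $G_{P,\gamma}$ are convex in $P$.

We will use this in the following form. Let $P_i\subseteq S+R\mathbb B$ be compact and convex, let $a_i\ge0$ with $\bar a=\sum_i a_i\le1$, and let $C=(1-\bar a)S+\sum_i a_iP_i$. By (4), for $p\in\mathbb S$ and $y\in C(p)$,
$$H(y,p)\le(1-\bar a)\mathcal H_S(p)+\sum_i a_i\mathcal H_{P_i}(p)+\omega(R\bar a). \tag{7}$$

By upper semicontinuity, a certificate satisfies $G_{P,\gamma}\le-\eta$ on $\mathbb S$ for some $\eta>0$. It therefore remains a certificate when $\gamma$ is slightly increased, or when $P$ is replaced by $P+\varepsilon\mathbb B$ for small $\varepsilon$. In particular, we may always assume $S\subset\operatorname{int}P$.

**Theorem 1.** Assume (A1) or (A2). For each $\gamma>0$, the following are equivalent:

1. $\gamma<\alpha$;
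2. a $\gamma$-certificate exists;
3. no $\gamma$-barrier exists.

Consequently, with $P$ ranging over compact convex sets that contain $S$ in their interior,
$$\alpha=\max\Big\{0,\ \sup_P\inf_{p\in\mathbb S}\frac{-\mathcal H_P(p)}{\sigma_P(p)-\sigma_S(p)}\Big\}=\inf\{\gamma>0:\text{a $\gamma$-barrier exists}\}, \tag{8}$$
where $\inf\emptyset=\infty$. Further:

- **(a)** The ROES is the same for all $\gamma\in(0,\alpha)$, and the R-CLVF is finite on it for these rates.
- **(b)** Under (A1), if $\gamma>\alpha$, then $W_\gamma$ takes the value $+\infty$ in every neighborhood of $S$.

*Proof:*

*Step 1: a certificate gives the rate.* Choose $\gamma'>\gamma$, a set $P$, and constants $r,R,\eta>0$ such that
$$S+r\mathbb B\subseteq P\subseteq S+R\mathbb B,\qquad G_{P,\gamma'}\le-\eta\ \text{ on }\mathbb S.$$
For $x$ near $S$, put $\theta=\operatorname{dst}(x;S)/r$ and
$$C_t=(1-\theta_t)S+\theta_tP,\qquad\theta_t=\theta e^{-\gamma't}.$$
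Then $x\in C_0$ and $C_t\subseteq S+R\theta_t\mathbb B$. Also, $\partial_t\sigma_t=-\gamma'\theta_t(\sigma_P-\sigma_S)$. By (7), for $p\in\mathbb S$ and $y\in C_t(p)$,
$$H(y,p)-\partial_t\sigma_t(p)\le\theta_tG_{P,\gamma'}(p)+\omega(R\theta_t)\le0$$
for all $t\ge0$, provided $\theta$ is small. Apply Lemma 2 on each finite horizon and let $\varepsilon\to0$. This gives $W_{\gamma'}(x)\le(R/r)\operatorname{dst}(x;S)$. Hence $\alpha\ge\gamma'>\gamma$.

*Step 2: the rate gives a certificate.* Choose $\beta>\gamma$ with $W_\beta\le C\operatorname{dst}(\cdot\,;S)$ near $S$. For small $\theta>0$, let $C_t=\{W_\beta\le\theta e^{-\beta t}\}$ and $\delta_t=\sigma_t-\sigma_S$. On $\mathbb S$,
$$0\le\delta_t\le\theta e^{-\beta t},\qquad\delta_0\ge\theta/C.$$
Define a compact convex set $P\supseteq S$ by averaging these support functions:
$$\sigma_P=\kappa\int_0^Te^{\gamma t}\sigma_t\,dt,\qquad\kappa^{-1}=\int_0^Te^{\gamma t}\,dt.$$

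Suppose $\sigma_P$ is differentiable at $p\in\mathbb S$. For each coordinate vector $v$, the sum of directional derivatives $\sigma_t'(p;v)+\sigma_t'(p;-v)$ is nonnegative and has weighted integral zero. Thus $\sigma_t$ is differentiable at $p$ for almost every $t$. Its gradient belongs to $C_t(p)$, and $\nabla\sigma_P(p)$ is the weighted average of these gradients. Jensen's inequality, (4), and Lemma 1 give
$$\bar H(\nabla\sigma_P(p),p)\le\kappa\int_0^Te^{\gamma t}\partial_t\delta_t(p)\,dt+\omega(\theta).$$
Integrating by parts, we obtain
$$G_{P,\gamma}(p)\le\kappa\big(\theta e^{(\gamma-\beta)T}-\min_{\mathbb S}\delta_0\big)+\omega(\theta). \tag{9}$$

For an arbitrary $p\in\mathbb S$, the face $P(p)=\partial\sigma_P(p)$ is the convex hull of the limits of nearby gradients [13, Thm. 25.6]. Since $\bar H$ is continuous, and convex in $x$, (9) holds on all of $\mathbb S$.

Choose $T$ with $e^{(\gamma-\beta)T}\le1/(2C)$. Then choose $\theta$ so small that $\omega(\theta)<\kappa\theta/(2C)$. The right side of (9) is negative, so $P$ is a certificate.

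*Step 3: duality.* A certificate and a barrier cannot both exist. Suppose there is no certificate. Let $\mathcal G$ be the set of continuous functions on $\mathbb S$ that majorize $G_{P,\gamma}$ for some compact convex $P\supseteq S$. This set is nonempty and convex. It is disjoint from the open cone of strictly negative functions.

The Hahn-Banach and Riesz theorems give a probability measure $\mu$ with $\int g\,d\mu\ge0$ for all $g\in\mathcal G$. Each $G_{P,\gamma}$ is bounded and upper semicontinuous on $\mathbb S$, so it is a decreasing limit of functions in $\mathcal G$. Hence $\mu$ is a barrier. This proves the equivalence and (8).

*Step 4: statement (a).* Let $\beta,\gamma\in(0,\alpha)$ and $W_\beta(x)<\infty$. Against each strategy, some control achieves
$$\operatorname{dst}(\xi(T);S)\le(W_\beta(x)+1)e^{-\beta T}.$$
Fix $T$ so large that Step 1 applies from $\xi(T)$. All trajectories from $x$ are uniformly bounded on $[0,T]$, so $W_\gamma(x)<\infty$. Exchanging $\beta$ and $\gamma$ shows that the two regions coincide. Remark 1 gives the claim about the R-CLVF.

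*Step 5: statement (b).* Assume (A1), and suppose $W_\beta$ is finite on a neighborhood of $S$. Choose finitely many points in this neighborhood whose convex hull contains $S+r\mathbb B$ for some $r>0$. Repeat Step 2 with $\theta$ equal to the largest of their values. Now $\delta_0\ge r$ and $\omega=0$. For each $\gamma\in(0,\beta)$, the right side of (9) is negative when $T$ is large. Hence $\beta\le\alpha$. ∎

Each test set gives a lower bound on $\alpha$, each barrier gives an upper bound, and the best bounds agree. In particular, $\alpha>0$ exactly when $S$ lies in some compact convex set $P$ with $\mathcal H_P<0$ on $\mathbb S$. The set $P$ may be much larger than $S$, and no spare control authority is required on $S$.

### B. Fast Rates Imply Finite-Time Capture

The **critical directions** of $S$ form the closed cone
$$Z=\{p:\mathcal H_S(p)=0\}.$$
These are the normals at which the control has no margin. The cone $Z$ need not be convex. Consider the following condition.

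- **(A3)** There is a point $c$ such that $p\cdot c<\sigma_S(p)$ for all nonzero $p\in Z$.

If $S$ has nonempty interior, every interior point satisfies (A3). If $S=\{0\}$, then (A3) says that $Z$ is *pointed*, meaning that $Z\setminus\{0\}$ lies in an open half-space. Given $c$, define
$$\Gamma=\max\Big\{0,\ \sup_{p\in Z\cap\mathbb S}\frac{\bar H(c,p)}{\sigma_S(p)-p\cdot c}\Big\}<\infty. \tag{10}$$

We say that $S$ is **captured in finite time** if there is a $T$ such that $\sup_\lambda\inf_{u(\cdot)}\operatorname{dst}(\xi(T);S)=0$ for all initial states in a neighborhood of $S$.

**Theorem 2.** Assume (A1) or (A2), together with (A3). Then exactly one of the following holds:

1. $\alpha\le\Gamma$;
2. $\alpha=\infty$, and $S$ is captured in finite time.

In the second case, if $c\in\operatorname{int}S$, a sample-and-hold feedback brings each nearby state into $\operatorname{int}S$. Under (A1), finite-time capture conversely implies $\alpha=\infty$.

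*Proof:* We use the following fact twice. If $k$ is continuous on $\mathbb S$ and negative on $Z\cap\mathbb S$, then
$$N\mathcal H_S+k\le-\eta\quad\text{on }\mathbb S\quad\text{for some }N,\eta>0. \tag{11}$$
Indeed, the compact sets $\{p\in\mathbb S:N\mathcal H_S(p)+k(p)\ge0\}$ decrease with $N$ and have empty intersection.

Assume $\alpha>\Gamma$, and choose $\Gamma<\beta<\gamma<\alpha$. Let $P\supseteq S+r\mathbb B$ be a $\gamma$-certificate. Choose $R$ such that $P$ and $c$ lie in $S+R\mathbb B$. By (10), the function $k=G_{\{c\},\beta}$ is negative on $Z\cap\mathbb S$. Take $N$ and $\eta$ from (11), and decrease $\eta$ so that also $G_{P,\gamma}\le-\eta$ on $\mathbb S$.

*First phase.* For small $\theta>0$, let
$$C_t=(1-a-b)S+aP+b\{c\},\qquad a=\theta e^{-\gamma t},\quad b=\theta b_0e^{-\beta t}.$$
Here $b_0>0$ is fixed so that $b_0|p\cdot c-\sigma_S(p)|\le r/2$ on $\mathbb S$. Then $C_0\supseteq S+(\theta r/2)\mathbb B$. For small $\theta$ we have $1-a-b\ge Nb$. By (7), for $p\in\mathbb S$ and $y\in C_t(p)$,
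$$\begin{aligned}H(y,p)-\partial_t\sigma_t(p)&\le(1-a-b)\mathcal H_S(p)+aG_{P,\gamma}(p)+bk(p)+\omega(R(a+b))\\&\le-\eta(a+b)+\omega(R(a+b))\le0.\end{aligned}$$

Write $C_t=(1-a-b)S+(a+b)Q_t$, where $Q_t=(aP+b\{c\})/(a+b)$. The set $Q_t$ does not depend on $\theta$. It tends to $\{c\}$ because $\gamma>\beta$. By (A3), we can fix $T_1$ such that $Q=Q_{T_1}$ satisfies $\sigma_Q<\sigma_S$ on $Z\cap\mathbb S$.

*Second phase.* By (11), there are $N',\eta'>0$ with $N'\mathcal H_S+\sigma_Q-\sigma_S\le-\eta'$ on $\mathbb S$. Continue with
$$C_t=(1-m)S+mQ,\qquad\dot m=-\frac1{2N'},\qquad m(T_1)=a(T_1)+b(T_1),$$
until $m=0$. For $m\le1/2$, inequality (7) gives
$$H(y,p)-\partial_t\sigma_t(p)\le\tfrac12\mathcal H_S(p)+\frac{\sigma_Q(p)-\sigma_S(p)}{2N'}+O(m)\le-\frac{\eta'}{2N'}+O(m).$$
For small $\theta$ this is negative, and the phase ends before $T=T_1+1$. From then on, set $C_t=S$.

Applying Lemma 2 to the three pieces proves capture at time $T$. Every $C_t$ lies within $(1+b_0)R\theta$ of $S$. Taking $\theta=2\operatorname{dst}(x;S)/r$ gives
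$$W_{\gamma'}(x)\le\frac{2(1+b_0)R}{r}\,e^{\gamma'T}\operatorname{dst}(x;S)$$
near $S$, for every $\gamma'>0$. Thus $\alpha=\infty$.

If $c\in\operatorname{int}S$, choose $T_1$ so that $Q\subset\operatorname{int}S$. Then $C_{T_1}\subset\operatorname{int}S$, and Lemma 2 with small $\varepsilon$ gives arrival in $\operatorname{int}S$.

Finally, assume (A1) and finite-time capture. Applying Lemma 2 with $C_t=S$ after the capture time shows that every $W_\gamma$ is finite near $S$. Theorem 1(b) gives $\alpha=\infty$. ∎

For a linear system whose SRCIS has interior, stabilizability at every rate is therefore equivalent to finite-time arrival. A line search needs to test only one rate above $\Gamma$.

### C. A Hautus Test for Disturbed Systems

In this subsection, the state matrix $A$ does not depend on $d$. Under (A2), this matrix is $D_xF(0,d)$. Then $\bar H(x,p)=p\cdot Ax+H_0(p)$, where $H_0=H(0,\cdot)$, and
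$$\mathcal H_P(p)=\sigma_P'(p;A^\top p)+H_0(p). \tag{12}$$
For $p\ne0$, let
$$\chi(p)=\lim_{t\to\infty}t^{-1}\log|e^{-A^\top t}p|.$$
This limit equals $-\operatorname{Re}\nu$ for some eigenvalue $\nu$ of $A$.

**Definition 3.** Let $S=\{0\}$. A **barrier cone** is a closed convex cone $K$ such that $e^{-A^\top t}K\subseteq K$ for all $t\ge0$, and every element of $K$ is a finite sum of elements of $K\cap Z$.

An adjoint trajectory in a barrier cone may leave $Z$, but it can always be split into critical directions that remain in the cone. Intuitively, the disturbance then attacks whichever of these directions the control neglects.

**Theorem 3.** Assume (A1) or (A2), with $A$ independent of $d$. In each case below, $\alpha=\max\{0,\chi_*\}$, where $\min\emptyset=\infty$.

- **(a)** Suppose that $S=S'+r\mathbb B$ for a compact convex $S'$ and some $r>0$, or that $S=\{0\}$ and $Z$ is convex. Then
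$$\chi_*=\min\{\chi(p):p\ne0,\ e^{-A^\top t}p\in Z\text{ for all }t\ge0\}.$$
- **(b)** Suppose that $S=\{0\}$ and $Z$ is pointed. Then
$$\chi_*=\min\{-\nu:A^\top p=\nu p\text{ for some }p\ne0\text{ in some barrier cone}\}.$$

*Proof:* Fix $\gamma>0$, and write $A_\gamma=A+\gamma I$ and $E_t=e^{-A_\gamma^\top t}$. By Theorem 1, it suffices to show that a $\gamma$-barrier implies $\chi_*\le\gamma$ and that a $\gamma$-certificate implies $\chi_*\ge\gamma$.

*Barriers.* Let $\mu$ be a $\gamma$-barrier. Testing with $P=S$ shows that $\mu$ is supported in $Z$.

If $S=\{0\}$, let $\Phi$ be the class of nonnegative sublinear functions. If $S=S'+r\mathbb B$, let $\Phi$ be the class of nonnegative, positively homogeneous functions that are $C^2$ away from the origin. In the second case, $r|p|+\varepsilon\phi(p)$ is convex for $\phi\in\Phi$ and small $\varepsilon>0$. In both cases, $\sigma_S+\varepsilon\phi$ is therefore the support function of a set containing $S$. Testing with this set and using (12) gives
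$$\int\phi'(p;A_\gamma^\top p)\,d\mu\ge0.$$

The class $\Phi$ is preserved by composition with $E_t$. Applying the last inequality to $\phi\circ E_t$ shows that the locally Lipschitz function $t\mapsto\int\phi(E_tp)\,d\mu$ has a nonpositive left derivative. Hence
$$\int\phi(E_tp)\,d\mu\le\int\phi(p)\,d\mu,\qquad t\ge0. \tag{13}$$
This inequality extends to limits of functions in $\Phi$ that converge uniformly on $\mathbb S$. Taking $\phi=|\cdot|$ and applying Fatou's lemma gives $\chi(p)\le\gamma$ for $\mu$-almost every $p$.

In case (a), we may take $\phi=\operatorname{dst}(\cdot\,;Z)$ in (13). Thus the adjoint trajectory of every $p\in\operatorname{supp}\mu$ stays in $Z$, and $\chi_*\le\gamma$.

In case (b), let $K$ be the convex cone generated by $\operatorname{supp}\mu$. It is closed because $\operatorname{supp}\mu$ is compact and lies in an open half-space. Taking $\phi=\operatorname{dst}(\cdot\,;K)$ in (13) shows that $K$ is a barrier cone.

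Intersect $K$ with the invariant subspace $\{\chi\le\gamma\}\cup\{0\}$. The result is a nonzero, closed, pointed, invariant convex cone. For large $\tau$, it is preserved by
$$(\tau I+A^\top)^{-1}=\int_0^\infty e^{-\tau t}e^{-A^\top t}\,dt.$$
Brouwer's theorem on a compact base of this cone gives an eigenvector of $A^\top$ in it. Hence $\chi_*\le\gamma$.

*Certificates.* Let $P$ be a $\gamma$-certificate with $\delta=\sigma_P-\sigma_S>0$ on $\mathbb S$.

In case (a), suppose $q(t)=e^{-A^\top t}p$ stays in $Z$. By (12), the left derivative of $\delta(q(t))$ is
$$\mathcal H_S(q(t))-\mathcal H_P(q(t))\ge\gamma\delta(q(t)).$$
Thus $\delta(q(t))\ge e^{\gamma t}\delta(p)$, which gives $\chi(p)\ge\gamma$.

In case (b), suppose for a contradiction that a barrier cone $K$ contains an eigenvector with $-\nu<\gamma$. Then $K'=\{p\in K:E_tp\to0\}$ is a nonzero, closed, invariant convex cone. By pointedness, there is a vector $w$ with $w\cdot p\ge|p|$ on $Z$, and hence on $K$.

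Write $p\in K'$ as $\sum_i p_i$ with $p_i\in K\cap Z$. Then $|E_tp_i|\le w\cdot E_tp_i\le w\cdot E_tp\to0$, so each $p_i$ belongs to $K'$. It follows that the extreme rays of $K'$ lie in $Z$.

The linear function $\psi(p)=\int_0^\infty w\cdot E_tp\,dt$ is positive on $K'\setminus\{0\}$ and is nonincreasing along the flow $E_t$ there. The convex function $\sigma_P$ attains its maximum over the compact set $\{p\in K':\psi(p)=1\}$ at an extreme point $q$. Then $q\in Z$, and
$$\sigma_P(E_tq)\le\sigma_P(q)\,\psi(E_tq)\le\sigma_P(q).$$
Hence $\sigma_P'(q;-A_\gamma^\top q)\le0$. Subadditivity of the directional derivative gives $\sigma_P'(q;A_\gamma^\top q)\ge0$. Since $H_0(q)=0$, equation (12) gives $G_{P,\gamma}(q)\ge0$, a contradiction. ∎

For $\dot x=Ax+Bu$ with $0\in\operatorname{int}\mathcal U$ and the POI at the origin, $Z=\ker B^\top$. Case (a) is then the classical Hautus test. If $Z$ is both convex and pointed, case (b) only asks for an eigenvector in $Z$, as in [4], [5]. The splitting of adjoint vectors matters when the disturbance makes $Z$ nonconvex.

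## IV. COMPUTATIONAL LIMITS

We now show that barrier cones cannot be replaced by any finite test. We use the following result, stated here in transposed form. For a word $w$ over $\{1,2\}$, possibly empty, $M_w$ denotes the corresponding product of matrices.

**Fact (Rote [14, Thm. 1(c)]).** The following problem is undecidable. Given rational column-stochastic $18\times18$ matrices $M_1,M_2$, a rational probability vector $\pi$, and $f\in\{0,1\}^{18}$, decide whether $f\cdot M_w\pi>1/18$ for some word $w$.

Let $e\in\mathbb R^{55}$ have its first 19 entries equal to $1$ and its last 36 entries equal to $-1$.

**Theorem 4.** Consider the systems
$$\dot x=Ax+u+ed,\qquad u\in[-1,2]^{55},\quad d\in[-1,1], \tag{14}$$
with rational $A$, the POI at the origin, and any norm. Their SRCIS is $\{0\}$. No algorithm can distinguish the following cases from $A$, even when one of them is promised to hold:

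1. $\alpha=\infty$. The R-CLVF is finite near the origin for every $\gamma>0$, and the origin is captured in finite time.
2. $\alpha=0$. There is no $\gamma>0$ for which the R-CLVF is finite on a neighborhood of the origin.

*Proof:* For (14),
$$H_0(p)=|e\cdot p|-\|p\|_1-\sum_i\max\{-p_i,0\}\le0.$$
Thus $S=\{0\}$. The cone $Z$ consists of the nonnegative vectors supported in just one of the two blocks of $e$. It is pointed, so Theorems 2 and 3(b) apply.

Given an instance of Rote's problem, let $v=\frac1{18}\mathbf 1-f$. Write the first block as $(y,z)\in\mathbb R^{18}\times\mathbb R$ and the second as $(a,b)\in\mathbb R^{18}\times\mathbb R^{18}$. Define a matrix $N$ by its four blocks:
$$\begin{aligned}N_{11}(y,z)&=\big((\mathbf 1\cdot y+z)\pi,\ 0\big),&N_{12}(a,b)&=(M_1a+M_2b,\ v\cdot a),\\N_{21}(y,z)&=(y,0),&N_{22}(a,b)&=(0,a).\end{aligned}$$
Set $A=4I-N^\top$. A cone is invariant under $e^{-A^\top t}$ exactly when it is invariant under $e^{Nt}$.

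We claim that a nonzero barrier cone exists if and only if
$$v\cdot M_w\pi\ge0\quad\text{for every word }w. \tag{15}$$

Assume (15), and let $C$ be the closed convex cone generated by the vectors $M_w\pi$. The cone $K=C\times[0,\infty)\times C\times C$ is generated by its intersection with $Z$. It satisfies $NK\subseteq K$, and hence $e^{Nt}K\subseteq K$. It is therefore a nonzero barrier cone.

Conversely, let $K$ be a nonzero barrier cone. Since $K$ is generated by $K\cap Z$, it is a product $K_1\times K_2$ of closed convex cones in the two nonnegative orthants. The block projections $\Pi_1,\Pi_2$ preserve $K$. For $p\in K_i$ and $j\ne i$,
$$N_{ji}p=\lim_{t\downarrow0}t^{-1}\Pi_je^{Nt}p\in K_j,\qquad e^{N_{ii}t}p=\lim_{k\to\infty}(\Pi_ie^{Nt/k})^kp\in K_i.$$
Since $N_{11}^2=N_{11}$ and $N_{22}^2=0$, we also have
$$N_{11}=\lim_{t\to\infty}e^{-t}e^{N_{11}t},\qquad N_{22}=\lim_{t\to\infty}t^{-1}e^{N_{22}t}.$$
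Hence $N_{ji}K_i\subseteq K_j$ for all $i$ and $j$.

The map $N_{12}$ sends nonzero nonnegative vectors to nonzero vectors, so $K_1\ne\{0\}$. Applying $N_{11}$ gives $(\pi,0)\in K_1$. For every $(y,z)\in K_1$, the vectors
$$N_{12}N_{21}(y,z)=(M_1y,\ v\cdot y),\qquad N_{12}N_{22}N_{21}(y,z)=(M_2y,\ 0)$$
also belong to $K_1$. By induction, every $M_w\pi$ occurs as the $y$-component of a vector in $K_1$. Since $K_1$ is nonnegative, the first identity gives (15). This proves the claim.

If (15) fails, Theorem 3(b) gives $\alpha=\infty$, and Theorem 2 gives finite-time capture.

If (15) holds, a nonzero barrier cone contains an eigenvector of $A^\top$, by the fixed point argument in the proof of Theorem 3. The absolute column sums of $N$ are at most 3, so its eigenvalue is at least 1. Theorem 3(b) gives $\alpha=0$.

In both cases, the statement about the R-CLVF follows from Theorem 1 and Remark 1. Distinguishing the cases would decide Rote's problem. ∎

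The asymmetry of the control bounds is not essential. The constructed $A$ is invertible, and the substitution $\tilde x=x+\frac12A^{-1}\mathbf 1$, $\tilde u=u-\frac12\mathbf 1$ gives symmetric bounds with a rational POI away from the origin.

## V. EXAMPLES

This section evaluates $\alpha$ exactly in three cases. They show that the bound $\Gamma$ can be attained, that barrier cones are needed, and that $\alpha$ need not come from an eigenvalue of $A$.

### A. The 2D System of [1]

Consider $\dot x_1=-x_1+d$ and $\dot x_2=x_2+u$, with $|u|\le1$, $|d|\le\frac12$, and $h=\|x\|_\infty$. The SRCIS is $[-\frac12,\frac12]^2$, and $\mathcal H_S(p)=-\frac12|p_2|$. With $c=0$, equation (10) gives $\Gamma=1$.

For $P=[-1,1]\times[-0.6,0.6]$,
$$G_{P,\gamma}(p)=\tfrac12(\gamma-1)|p_1|+\tfrac1{10}(\gamma-4)|p_2|.$$
This set is a certificate for every $\gamma\in(0,1)$. On the other hand, $G_{P,1}$ vanishes at $p=(1,0)$ for every $P$, so the point mass at $(1,0)$ is a 1-barrier. Hence $\alpha=\Gamma=1$.

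This corrects the statement in [1] that the value in this example is finite for all rates. Indeed, $d=\frac12$ gives $x_1(t)-\frac12=(x_1(0)-\frac12)e^{-t}$.

### B. A Barrier Cone with No Critical Eigenvector

Consider $\dot x=Ax+u+(1,-1)^\top d$, with $u\in[-1,2]^2$, $|d|\le1$, the POI at the origin, and
$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
Here $S=\{0\}$, and $Z$ is the union of the two nonnegative half-axes. It contains no eigenvector of $A^\top$. However, the nonnegative quadrant is a barrier cone, and it contains the eigenvector $(1,1)$ with eigenvalue 1. Thus $\alpha=0$.

Now reverse the sign of either off-diagonal entry. As in Section IV, a barrier cone is a product $K_1\times K_2$, and the off-diagonal entries of $-A^\top$ map each factor into the other. This forces both factors to vanish. Hence $\alpha=\infty$, and the origin is captured in finite time.

### C. A Nonlinear Family in Every Dimension

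Consider $\dot x=F(x)+u+d$, with $\|u\|_\infty\le1$, $\|d\|_2\le1$, and the POI at the origin. Let $F$ be Lipschitz and $C^1$, with $F(0)=0$ and $A=DF(0)$ irreducible. Then $H_0(p)=\|p\|_2-\|p\|_1$. Thus $S=\{0\}$, and $Z$ is the union of the coordinate axes.

Define $M_{ii}=-A_{ii}$ and $M_{ij}=|A_{ij}|$ for $i\ne j$. Let $\rho$ be the largest real eigenvalue of $M$. By the Perron-Frobenius theorem, it has positive left and right eigenvectors. We claim that
$$\alpha=\max\{0,\rho\}.$$

A $\gamma$-barrier is supported on the coordinate vectors $\pm e_i$. Let $m_i$ be its mass on the $i$th pair. Apply (13) with $\phi(p)=|p_j|$ and differentiate at $t=0$. This gives $M^\top m\le\gamma m$. Pairing with the right Perron vector gives $\gamma\ge\rho$.

Conversely, let $\gamma>0$ satisfy $\gamma\ge\rho$. Let $m$ be the left Perron vector with entries summing to 1, and place mass $m_i/2$ at each of $\pm e_i$. For a compact convex $P\ni0$, let $\tau_j$ be its width in coordinate $j$. For any $y^\pm\in P(\pm e_i)$,
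$$G_{P,\gamma}(e_i)+G_{P,\gamma}(-e_i)\ge\big(A(y^+-y^-)\big)_i+\gamma\tau_i\ge(\gamma\tau-M\tau)_i.$$
The integral of $G_{P,\gamma}$ is therefore at least $\frac12(\gamma-\rho)\,m\cdot\tau\ge0$. The measure is a barrier, which proves the claim.

For the pendulum $F(x)=(x_2,-\sin x_1)$, the fastest rate is exactly 1, although the eigenvalues of $A$ are $\pm i$. The only control value that remains available after canceling every possible disturbance is zero, so cancellation alone gives no decay.

## VI. CONCLUSIONS

This paper gave an exact primal and dual formula for the fastest rate of stabilization to the SRCIS. It holds for linear systems and at robustly invariant points of additively controlled $C^1$ systems. Under the stated geometric conditions, the formula yields a threshold for finite-time capture and a Hautus test. It also shows that one scalar disturbance is enough to make the fastest rate of a linear system uncomputable.

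The results do not cover state-dependent input matrices, or nonlinear systems whose SRCIS is larger than a point, because the convexity used in the proofs can fail there. It also remains open to find the exact finiteness threshold for the loss $h-V_m$ when that loss is not comparable to the distance to the SRCIS.

## APPENDIX

### A. Proof of Lemma 1

Fix $p$, a time $t$ with $C_t\ne\emptyset$, and $y\in C_t(p)$. Let $d$ maximize $p\cdot F(y,d)$. For $\tau\in(0,1]$, let $\mathcal R$ be the closure of the set of states reachable from $y$ at time $\tau$ under this constant disturbance. The set $\mathcal R$ is compact.

The disturbance can hold $d$ until time $\tau$ and then use a nearly optimal strategy for the state reached. Therefore
$$\theta e^{-\gamma t}\ge V_\gamma(y,T+\tau)\ge e^{\gamma\tau}\min_{z\in\mathcal R}V_\gamma(z,T).$$
The compact sets $\{z\in\mathcal R:V_\gamma(z,T)\le\theta e^{-\gamma(t+\tau)}\}$ are thus nonempty, and they decrease with $T$. They have a common point $z$, which lies in $C_{t+\tau}$. By induction, all the sets $C_t$ are nonempty.

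Every $z\in\mathcal R$ satisfies $p\cdot(z-y)\ge\tau H(y,p)-M|p|\tau^2$, where $M$ is uniform over $y\in C_0$. Since the sets $C_t$ decrease with $t$,
$$0\ge\sigma_{t+\tau}(p)-\sigma_t(p)\ge\tau H(y,p)-M|p|\tau^2.$$
This proves the Lipschitz property. Dividing by $\tau$ and letting $\tau\downarrow0$ proves (5) at every time of differentiability. ∎

### B. Proof of Lemma 2

Let
$$\Delta(t,x)=\tfrac12\operatorname{dst}(x;C_t)^2=\max_p\big\{p\cdot x-\sigma_t(p)-\tfrac12|p|^2\big\}.$$
The unique maximizer is $p=x-y$, where $y$ is the nearest point of $C_t$. Moreover, $y\in C_t(p)$. By Danskin's theorem, $\Delta$ is $C^1$, with $\nabla_x\Delta=p$ and $\partial_t\Delta=-\partial_t\sigma_t(p)$. Hence (5) gives
$$\partial_t\Delta+H(x,\nabla_x\Delta)\le H(x,p)-H(y,p)\le L|p|^2=2L\Delta.$$

At each sampling time, choose $u$ to minimize $\nabla_x\Delta\cdot Bu$, and hold it until the next sample. This rule is well defined against a non-anticipative strategy, since each choice depends only on the past.

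All trajectories from $x$ remain in one compact set on $[0,T]$. On this set their speeds are bounded and $\nabla_x\Delta$ is uniformly continuous. Therefore
$$\frac{d}{dt}\Delta(t,\xi(t))\le2L\Delta(t,\xi(t))+o(1)$$
as the sampling period tends to zero, uniformly over disturbances. Grönwall's inequality completes the proof. ∎
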